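\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\capa}{cap}

\title{Fixed-memory restarting for the $\varphi$ matrix function attains the Faber bound up to logarithmic terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restarted Krylov subspace method for the action of the $\varphi$ matrix function is constructed. It is deterministic, stores six work vectors, and uses neither spectral information nor the transposed matrix. For every real matrix with numerical range in the closed right half plane, we prove that it reaches a relative residual $\eps\le 1/e$ within $O((k+\log(1/\eps))\log k)$ matrix-vector products. Here $k\ge2$ is the number of steps after which the Faber series bound guarantees this residual for the \emph{unrestarted} Arnoldi method, and the implied constant is absolute. The main tool turns a failed restart cycle into a new point of the numerical range without storing a Krylov basis. A variant attains the exact asymptotic Faber rate for every matrix and every function analytic on its numerical range. The analysis assumes exact arithmetic and does not count scalar work, which is independent of the matrix size.
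\end{abstract}

\noindent\textbf{Key words.} phi matrix function, Krylov subspace methods, restarting, residual, Faber polynomials, numerical range

\noindent\textbf{AMS subject classifications.} 65F60, 65F10, 30E10, 15A60

\section{Introduction}
Exponential integrators spend most of their time on actions of the matrix exponential and related functions~\cite{HO}. The basic task is to solve
\begin{equation}\label{ivp}
y'(s)=-Ay(s)+g,\qquad y(0)=0,\qquad 0\le s\le t,
\end{equation}
with a large matrix $A\in\Rr^{n\times n}$ and $0\ne g\in\Rr^n$. An initial value $v\neq0$ is handled by replacing $g$ with $g-Av$. The solution is $y(s)=f(A;s)g$, where
\[
f(z;s)=s\varphi(-sz)=\int_0^se^{-\tau z}\,d\tau,\qquad \varphi(z)=\frac{e^z-1}{z}.
\]
When dealing with \eqref{ivp} we assume that the numerical range $W(A)=\{x^*Ax:x\in\Cc^n,\ \|x\|=1\}$ satisfies
\begin{equation}\label{acc}
W(A)\subset\{z:\Re z\ge0\}.
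\end{equation}

Botchev, Knizhnerman and Tyrtyshnikov~\cite{BKT} control Krylov approximations to $y$ by their residual in \eqref{ivp}. For $k$ steps of the unrestarted Arnoldi method they prove \cite[Section~4.1]{BKT}
\begin{equation}\label{faberbound}
\|r_k(t)\|\le 2\|A\|\,\|g\|\sum_{j\ge k-1}|f_j(t)|,
\end{equation}
where $f_j(t)$ are the Faber coefficients of $f(\cdot\,;t)$ on $W(A)$. Error bounds of this type are due to \cite{Kn,BR}; see also \cite{HL}. Since $k$ basis vectors often do not fit in memory, the method is restarted in \cite{BKT} after a fixed number $k_{\max}$ of steps. This has a high price. In the symmetric test of \cite[Section~6.1]{BKT} with $t\|A\|_1\approx10^6$, restart lengths $10$ and $30$ need $101\,487$ and $33\,837$ matrix-vector products, about $t\|A\|_1/k_{\max}$. In contrast, the number of steps required by \eqref{faberbound} for symmetric matrices grows like $\sqrt{t\|A\|}$, up to logarithms. We ask whether a method with fixed memory, which is told nothing about $A$, can keep the rate \eqref{faberbound}.

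For symmetric matrices the two-pass Lanczos method does so, see \cite{GS21}. For general matrices there are no short Arnoldi recurrences~\cite{FM}, and three approaches are in use. The first is restarting, either in time \cite{Sidje,NW,ART,BKT} or by correcting the error \cite{EE,BGH,FGS}. The known guarantees do not recover the unrestarted rate, and restarted Arnoldi can diverge for a function analytic on $W(A)$~\cite{FGS}. The second is polynomial iteration or interpolation on a set believed to enclose the spectrum or the numerical range \cite{MN,ZX}. Hybrid methods \cite{Man,SV,MS} estimate this set during the computation, and they are the closest predecessors of our method. We know of no bound on the cost of their adaptation that holds uniformly over nonnormal matrices. The third is randomized sketching, which can be run in two passes with few stored vectors \cite{GS23} or combined with restarts \cite{KS,GLN}. Its guarantees are probabilistic and rest on a subspace embedding.

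We give a deterministic answer. Let $0<\eps\le1/e$, $\ell=\log(1/\eps)$, and let $k$ be the least integer $k\ge2$ for which
\begin{equation}\label{kdef}
\|A\|\,\min_{\deg q\le k}\ \max_{z\in W(A)}|f(z;t)-q(z)|\le\eps .
\end{equation}
The Faber polynomials are bounded by $2$ on $W(A)$, so \eqref{kdef} holds whenever the right-hand side of \eqref{faberbound} is at most $\eps\|g\|$. Under \eqref{acc}, our method uses six work vectors and brings the residual below $\eps\|g\|$ on all of $[0,t]$ within
\begin{equation}\label{mainbound}
C\,(k+\ell)\left(1+\frac{\log^2k}{\log(k/\eps)}\right)
\end{equation}
products, where $C$ is an absolute constant (Theorem~\ref{main}). The last factor is at most $1+\log k$. It can be replaced by its square root if $t\min\Re W(A)\le\log(k/\eps)$, and otherwise the solution is already stationary to within the tolerance. We also obtain a bound for real linear systems with numerical range in the open right half plane (Theorem~\ref{core}), and the exact asymptotic Faber rate for any function analytic on $W(A)$ (Theorem~\ref{general}).

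The method keeps a convex subset of the numerical range and applies Faber polynomials of an enlargement of it. If a cycle fails, the Krylov subspace of that cycle contains a vector whose Rayleigh quotient lies outside the enlargement, but the subspace is too large to store. Our first step is to compute such a vector at three times the cost of the cycle. Our second step is to choose the enlargement so that it costs only a constant factor in the rate, while only logarithmically many cycles can fail before the degree doubles.

The comparison is with the bound \eqref{faberbound}. On a particular matrix, Arnoldi's method and its sketched versions may converge much faster than this bound. We assume exact arithmetic, allow complex work vectors, and do not count scalar computations such as conformal maps of polygons and roots of polynomials.

Section~\ref{s:setting} collects facts on residuals and Faber polynomials. The restarting procedure is given in Section~\ref{s:rst}. Section~\ref{s:green} contains the Green function estimates, from which convergence is derived in Section~\ref{s:conv}. Section~\ref{s:concl} concludes.

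\section{Polynomial evaluation of the $\varphi$ matrix function}\label{s:setting}
All norms are Euclidean. The letter $C$ denotes positive absolute constants, which may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$.

\subsection{The residual of an interpolant}
Let $\sigma>0$ and let $p$ be a polynomial of degree $m\ge1$. Let $q_s$ be the polynomial of degree less than $m$ that interpolates $f(\cdot\,;s)$ at the zeros of $p(z+\sigma)$, counted with multiplicity. Put $y_p(s)=q_s(A)g$ and, as in \cite{BKT},
\[
r_p(s)=g-Ay_p(s)-y_p'(s).
\]
Since $y_p(0)=0$, variation of constants and \eqref{acc} give
\begin{equation}\label{err}
\|y(t)-y_p(t)\|\le t\max_{0\le s\le t}\|r_p(s)\|.
\end{equation}

\begin{lemma}\label{res}
If $\sigma t\ge1$ and $|p(z)|\ge1$ for $\Re z\le0$, then
\[
\max_{0\le s\le t}\|r_p(s)\|\le2(m+1)e^{\sigma t}\,\|p(A+\sigma I)g\|.
\]
\end{lemma}

\begin{proof}
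The Laplace transform of $f(z;\cdot)$ is $1/(\zeta(\zeta+z))$. Interpolation in $z$ commutes with the transform, so $q_s(z)$ has the transform
\[
\frac{1}{\zeta(\zeta+z)}\left(1-\frac{p(z+\sigma)}{p(\sigma-\zeta)}\right).
\]
Hence $1-zq_s(z)-\partial_sq_s(z)=\rho(s)p(z+\sigma)$, where $\rho$ has the transform $\hat\rho(\zeta)=1/(\zeta p(\sigma-\zeta))$. We bound $\rho$ by the argument familiar from the Kreiss matrix theorem.

Fix $s\in(0,t]$ and put $a=\max\{\sigma,1/s\}$, so that $1\le as\le\sigma t$. The poles of $\hat\rho$ lie in $\Re\zeta<a$, and $h(x)=\hat\rho(a+ix)$ satisfies $|h|\le1/a$ on $\Rr$. The functions $\Re h$ and $\Im h$ are rational of degree at most $2(m+1)$. Each is therefore constant or takes every value at most $2(m+1)$ times, which gives $\int|h'|\,dx\le8(m+1)/a$. Integrating by parts,
\[
|\rho(s)|=\frac{e^{as}}{2\pi}\left|\int_{\Rr}e^{isx}h(x)\,dx\right|\le\frac{8(m+1)e^{as}}{2\pi as}\le2(m+1)e^{\sigma t}.\qedhere
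\]
\end{proof}

\subsection{Faber polynomials of convex sets}
Let $K\subset\Cc$ be compact, convex and not a point. Let $\psi(w)=(\capa K)w+O(1)$, with $\capa K>0$, map $|w|>1$ conformally onto $\Cc\setminus K$. It extends continuously to $|w|=1$. The Green function is $G_K(\psi(w))=\log|w|$, with $G_K=0$ on $K$. The Faber polynomial $\Phi_m$ is the polynomial part of $(\psi^{-1})^m$ at infinity.

We use the following classical facts, see \cite{Pom}. The sets $\{G_K\le\xi\}$ are convex, and
\begin{equation}\label{star}
\Re\frac{w\psi'(w)}{\psi(w)-\lambda}>0,\qquad |w|>1,\quad\lambda\in K.
\end{equation}
By Herglotz's theorem, the quotient in \eqref{star} equals $\int\frac{w+\eta}{w-\eta}\,d\nu(\eta)$ for a probability measure $\nu$ on the unit circle. Integration gives
\begin{equation}\label{herg}
\log|\psi(w)-\lambda|=\log\capa K+\int\log\bigl(|w|\,|1-\eta/w|^2\bigr)\,d\nu(\eta).
\end{equation}
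K\H{o}v\'ari and Pommerenke~\cite{KP} proved that, for convex $K$,
\begin{equation}\label{KP}
|\Phi_m(\psi(w))-w^m|\le1,\qquad|w|>1,\quad m\ge1.
\end{equation}
In particular, $|\Phi_m|\le2$ on $K$, and all zeros of $\Phi_m$ lie in $K$.

If $K$ is symmetric about the real axis and $x<\min\Re K$, then
\begin{equation}\label{left}
G_K(z)\ge G_K(x)\qquad\text{for }\Re z\le x.
\end{equation}
Indeed, the convex set $\{G_K\le G_K(z)\}$ contains $z$, $\bar z$ and a real point of $K$, and hence $x$.

\section{A restarting procedure that explores the numerical range}\label{s:rst}
\subsection{From a failed cycle to a point of the numerical range}
Beckermann~\cite{Beck} showed that $W(B)\subset K$ implies $\|\Phi_m(B)\|\le2$. We need a constructive form of this statement, which produces a point of $W(B)\setminus K$ from a vector on which $\Phi_m(B)$ is large. The partial fraction identity in the next proof is the one behind Kato's mapping theorem~\cite{Kato} and Pearcy's proof of the power inequality~\cite{Pearcy}. Our observation is that all its terms are inner products with a single vector, so they can be evaluated in one sweep.

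\begin{lemma}\label{extract}
Let $B\in\Cc^{n\times n}$, $R>0$, and let $P$ be a polynomial of degree $m\ge1$. Suppose that $b$ and $c=P(B)b$ are given and $\|c\|>2R\|b\|$. Then with at most $3m$ products with $B$ one can compute $\zeta\in\Cc$ and $\lambda\in W(B)$ such that
\[
|P(\zeta)|>R,\qquad\Re\left[(\zeta-\lambda)\frac{P'(\zeta)}{P(\zeta)}\right]<0.
\]
Five stored vectors suffice. They include $b$, which is preserved.
\end{lemma}

\begin{proof}
Let $\|b\|=1$ and $\hat c=c/\|c\|$, and compute $P(B)\hat c$. For $\eta^4=1$ put $x^{(\eta)}=b+\eta\hat c$. Then
\[
\sum_\eta\eta\,(x^{(\eta)})^*P(B)x^{(\eta)}=4\|c\|,\qquad\sum_\eta\|x^{(\eta)}\|^2=8.
\]
So one of these four vectors, scaled to a unit vector $x$, has $\kappa=x^*P(B)x$ with $|\kappa|\ge\|c\|/2>R$. It is identified from inner products of $b$, $c$ and $P(B)\hat c$.

Choose $a\in(R/|\kappa|,1)$ such that $\tau=a\kappa$ is not a critical value of $P$. Let $\zeta_1,\dots,\zeta_m$ be the roots of $P(z)=\tau$, which are simple, and put
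\[
q_j(z)=\frac{\tau-P(z)}{\zeta_j-z},\qquad x_j=q_j(B)x,\qquad u=(\tau I-P(B))x.
\]
Then $(\zeta_jI-B)x_j=u$ for every $j$. Lagrange interpolation gives $\sum_jq_j/P'(\zeta_j)=1$, and so
\begin{equation}\label{identity}
\sum_{j=1}^m\frac{\tau}{P'(\zeta_j)}\,u^*x_j=\tau\,u^*x=\tau\,\overline{(\tau-\kappa)}=-a(1-a)|\kappa|^2<0.
\end{equation}
Choose a term of this sum with negative real part. Its vector $x_j$ is nonzero. With $\lambda=x_j^*Bx_j/\|x_j\|^2$ we have $u^*x_j=\overline{(\zeta_j-\lambda)}\,\|x_j\|^2$. Hence $\zeta=\zeta_j$ and $\lambda$ have the required properties.

It remains to count. Computing $P(B)\hat c$ takes $m$ products. The vectors $x$ and $u$ are combinations of $b$, $c$ and $P(B)\hat c$, and they overwrite the last two. One sweep of $m-1$ products, with two more vectors, gives the numbers $u^*B^ix$ for $i<m$, and hence every term of \eqref{identity}. Only the chosen $x_j$ is then formed, by Horner's rule. Together with $Bx_j$ this takes $m$ products.
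\end{proof}

\begin{lemma}\label{lemn}
Let $K$ be compact, convex and not a point. If $m\ge1$ and $|\Phi_m(\zeta)|\ge8m$, then
$\Re[(\zeta-\lambda)\Phi_m'(\zeta)/\Phi_m(\zeta)]>0$ for all $\lambda\in K$.
\end{lemma}

\begin{proof}
By \eqref{KP}, $\zeta=\psi(w)$ with $|w|^m\ge7m$. Thus $\xi=\log|w|\ge1/m$. Put $E(w)=\Phi_m(\psi(w))-w^m$. Then $|E|\le1$, and Cauchy's estimate gives $|wE'(w)|\le|w|/(|w|-1)\le2m$. If $h(w)$ denotes the quotient in \eqref{star}, then
\[
(\zeta-\lambda)\frac{\Phi_m'(\zeta)}{\Phi_m(\zeta)}=\frac{m}{h(w)}\cdot\frac{1+wE'(w)/(mw^m)}{1+E(w)/w^m}.
\]
The argument of the last fraction has modulus at most $\arcsin\frac2{7m}+\arcsin\frac1{7m}\le\frac{3\pi}{14m}$. Since $\Re h>0$ and $h(\infty)=1$, the Schwarz lemma gives $|h-1|\le e^{-\xi}|h+1|$. Therefore
\[
\frac\pi2-|\arg h(w)|\ge\cos\arg h(w)\ge\tanh\xi\ge\frac{\tanh1}{m}>\frac{3\pi}{14m}.
\]
The argument of the product thus lies in $(-\pi/2,\pi/2)$.
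\end{proof}

Taking $P=\Phi_m$ and $R=8m$ in Lemma~\ref{extract}, we obtain the following.

\begin{proposition}\label{learn}
Let $B\in\Cc^{n\times n}$, and let $K$ be compact, convex and not a point. If $m\ge1$ and $\|\Phi_m(B)b\|>16m\|b\|$, then a point $\lambda\in W(B)\setminus K$ can be computed with at most $3m$ further products and five stored vectors.
\end{proposition}

\subsection{The restarting procedure}
Call a compact convex set $K$ \emph{admissible} if it is symmetric about the real axis and lies in $\Re z>0$. It may be a point. Put
\[
d=\min_{z\in K}\Re z,\qquad D=\max_{z\in K}|z|,\qquad\theta_K(r)=\max\{|\arg z|:z\in K,\ |z|\ge r\},
\]
with $\theta_K(r)=0$ for $r>D$. The function $\theta_K$ is nonincreasing. Let
\[
J=\lceil\log_2(4D/d)\rceil\ge2,\qquad r_j=2^{-j}D,\qquad\chi_j=\min\{\theta_K(r_j)+1/J,\ \pi/2\},
\]
and define the enlargement
\begin{equation}\label{plus}
K^+=\conv\bigl\{0,\ 8D,\ 8r_je^{\pm i\chi_j}\ (0\le j\le J)\bigr\}\cap\{\Re z\ge d/2\}.
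\end{equation}
This is an admissible polygon. Its least real part is $d/2$ and its largest modulus is $8D$.

Figure~\ref{alg} shows the procedure for a real matrix $B$ with $W(B)\subset\{\Re z>0\}$ and a function $F$ analytic in that half plane. It maintains an admissible set $K\subset W(B)$, a real polynomial $p$, the vector $b=p(B)g$, and the vector $\tilde y=q(B)g$, where $q$ interpolates $F$ at the zeros of $p$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$K:=\{g^TBg/g^Tg\}$, \ $p:=1$, \ $b:=g$, \ $\tilde y:=0$\\
\texttt{repeat}\\
\>$\gamma:=G_{K^+}(0)$, \ $m:=$ least positive integer with $e^{m\gamma/2}\ge32m$\\
\>$\Phi_m:=$ Faber polynomial of $K^+$\\
\>compute $c:=\Phi_m(B)b$ and the correction $\Delta y$ by \eqref{newton}\\
\>\texttt{if} $\|c\|\le16m\|b\|$ \texttt{then} \quad(the cycle is accepted)\\
\>\>$p:=2e^{-m\gamma}\Phi_m\,p$, \ $b:=2e^{-m\gamma}c$, \ $\tilde y:=\tilde y+\Delta y$\\
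\>\texttt{else} \quad(the cycle is rejected)\\
\>\>find $\lambda\in W(B)\setminus K^+$ by Proposition~\ref{learn}\\
\>\>$K:=\conv(K\cup\{\lambda,\bar\lambda\})$
\end{tabbing}
\end{minipage}}
\caption{The restarting procedure for $F(B)g$.}\label{alg}
\end{figure}

Let $p$ have leading coefficient $a$ and zeros $z_1,\dots,z_j$, and let $z_{j+1},\dots,z_{j+m}$ be the zeros of $\Phi_m$. A cycle runs Newton's recurrence
\begin{equation}\label{newton}
b_0=b,\qquad b_i=(B-z_{j+i}I)b_{i-1},\qquad\Delta y=\frac1a\sum_{i=1}^mF[z_1,\dots,z_{j+i}]\,b_{i-1},
\end{equation}
and $c$ is a multiple of $b_m$. This takes $m$ products and five vectors, namely $\tilde y$, $b$, $\Delta y$ and two for the recurrence. On rejection $\Delta y$ is discarded, and we store $\tilde y$ and the five vectors of Proposition~\ref{learn}. Six work vectors therefore suffice.

\medskip\noindent
\textbf{The method for \eqref{ivp}.} The inputs are $g$, $t$, $\eps$ and a routine for products with $A$. For $N=2,4,8,\dots$ carry out the following stage. Put
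\begin{equation}\label{stage}
\Lambda_N=\ell+\log^2N,\qquad\sigma=\Lambda_N/t,\qquad B=A+\sigma I,\qquad F(z)=f(z-\sigma;t),
\end{equation}
and run Figure~\ref{alg} from the beginning until $N$ products have been used. Stop and return $\tilde y=y_p(t)$ as soon as
\begin{equation}\label{stop}
2(N+1)e^{\Lambda_N}\|b\|\le\eps\|g\|.
\end{equation}

\section{Estimates in terms of the Green function}\label{s:green}
For admissible $K$ put
\[
M(K)=1+\frac1{G_K(0)},\qquad\mathcal I(K)=\int_{d/4}^D\varrho(\theta_K(r))\,\frac{dr}r,\qquad\varrho(\theta)=\frac{\pi}{2\pi-2\theta},
\]
with $M(K)=1$ if $K$ is a point. Both $M$ and $\mathcal I$ are nondecreasing under inclusion. On $[0,\pi/2]$ we have $\frac12\le\varrho\le1$ and $\frac1{2\pi}\le\varrho'\le\frac2\pi$.

\subsection{A two-sided estimate}
The next lemma is an estimate of the classical Ahlfors--Warschawski type, see \cite{GM}. We prove it because we need a constant that is uniform in $K$.

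\begin{lemma}\label{green}
For every admissible $K$ we have $|\log M(K)-\mathcal I(K)|\le C$. In particular, $M(K)\le CD/d$.
\end{lemma}

\begin{proof}
We may assume that $K$ is not a point. The set $\tilde K=K-d$ contains $0$ and lies in $\Re z\ge0$. Let $\tilde D$ be its largest modulus, so that $\tilde D\le D\le\tilde D+d$. Define $\tilde\theta$ for $\tilde K$ as $\theta_K$ was defined for $K$, and let $\psi$ be the exterior map of $\tilde K$. With $\lambda=0$ and $\eta=-e^{is}$, $|s|\le\pi$, formula \eqref{herg} becomes
\begin{equation}\label{herg2}
\log|\psi(-e^{\xi-i\alpha})|=\log\capa\tilde K+\int\log\bigl(2\cosh\xi-2\cos(s+\alpha)\bigr)\,d\nu(s).
\end{equation}
The measure $\nu$ is symmetric. By monotone convergence, \eqref{herg2} also holds for $\xi=0$. Put
\[
X(\xi)=-\psi(-e^\xi),\qquad z(\alpha)=\psi(-e^{-i\alpha}),\qquad\vartheta(\alpha)=\pi-\pi\nu([-\alpha,\alpha]).
\]
The function $X$ is positive and increasing for $\xi>0$, and $\gamma=G_K(0)$ solves $X(\gamma)=d$. Differentiating \eqref{herg2},
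\begin{equation}\label{logder}
\frac{X'(\xi)}{X(\xi)}=\int\frac{\sinh\xi}{\cosh\xi-\cos s}\,d\nu(s)\le\coth\frac\xi2.
\end{equation}

\emph{Step 1: comparison of angles.} The points $z(\alpha)$, $0\le\alpha\le\pi$, and their conjugates make up $\partial\tilde K$. The derivative of $\arg\psi(-e^{\xi-i\alpha})$ in $\alpha$ is minus the Poisson integral of $\nu$, and the value at $\alpha=0$ is $\pi$. If $z(\alpha)\ne0$, then $\nu$ has no atom at $\pm\alpha$ by \eqref{herg2}, and letting $\xi\to0$ gives $\arg z(\alpha)=\vartheta(\alpha)$.

Let $0<\xi\le1$. Then $2\cosh\xi-2\cos s\asymp\xi^2+s^2$, so $X(1)\asymp\capa\tilde K\asymp\tilde D$. For $0\le\alpha\le\xi$ we have $2-2\cos(s+\alpha)\asymp(s+\alpha)^2$. Both the maximum and the mean of $\log(s+\alpha)^2$ over these $\alpha$ differ from $\log(\xi^2+s^2)$ by at most $C$. Hence \eqref{herg2} gives
\[
\max_{0\le\alpha\le\xi}|z(\alpha)|\asymp X(\xi).
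\]
The function $\vartheta$ is nonincreasing. So some point of $\tilde K$ has modulus at least $X(\xi)/C$ and argument at least $\vartheta(\xi)$. Conversely, a point of $\tilde K$ with modulus greater than $CX(\xi)$ can be moved outward along its ray to $z(\alpha)$ or $\overline{z(\alpha)}$ with $\alpha>\xi$. Thus
\begin{equation}\label{angles}
\tilde\theta(CX(\xi))\le\vartheta(\xi)\le\tilde\theta(X(\xi)/C)\le\pi/2 .
\end{equation}
Comparing the arguments of $z\in K$ and $z-d$ also gives
\begin{equation}\label{angles2}
\theta_K(2r)\le\tilde\theta(r)\le\theta_K(r)+\frac{\pi d}{2r},\qquad r\ge d.
\end{equation}

\emph{Step 2: integration.} For $\xi\le1$, the kernel $\xi\sinh\xi/(\cosh\xi-\cos s)$ is at most $C\xi^2/s^2$ if $\xi<|s|$. It differs from $2$ by at most $C(\xi^2+s^2/\xi^2)$ if $\xi\ge|s|$. These errors have bounded integrals against $d\xi/\xi$, uniformly in $s$. By \eqref{logder},
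\[
\int_0^1\left|\frac{\xi X'(\xi)}{X(\xi)}-2\nu([-\xi,\xi])\right|\frac{d\xi}\xi\le C.
\]
Suppose $\gamma\le1$. Since $1/(2\nu([-\xi,\xi]))=\varrho(\vartheta(\xi))\le1$, it follows that
\[
\left|\log\frac1\gamma-\int_\gamma^1\varrho(\vartheta(\xi))\,\frac{dX(\xi)}{X(\xi)}\right|\le C.
\]
Substitute $r=X(\xi)$. An integral of a bounded function against $dr/r$ changes by at most $C$ when $r$, or a limit of integration, is multiplied by a constant. By \eqref{angles} and \eqref{angles2}, the last integral therefore differs from $\int_d^{X(1)}\varrho(\theta_K(r))\,dr/r$ by at most $C$. Since $d\le X(1)\asymp\tilde D$, we have $X(1)\asymp D$, and the claim follows.

If $\gamma>1$, then $d>X(1)$, so $D\le Cd$. In this case $\log M(K)$ and $\mathcal I(K)$ both lie in $[0,C]$.
\end{proof}

\subsection{The enlarged set}
\begin{lemma}\label{enlarge}
Let $K$ be admissible.

\textup{(a)} $\mathcal I(K^+)\le\mathcal I(K)+C$, and hence $M(K^+)\le CM(K)$.

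\textup{(b)} If $\Re\lambda>0$, $\lambda\notin K^+$ and $K'=\conv(K\cup\{\lambda,\bar\lambda\})$, then $\mathcal I(K')\ge\mathcal I(K)+1/(10J)$.
\end{lemma}

\begin{proof}
(a) Write $z\in K^+$ as $\sum_ja_jv_j$, where $a_j\ge0$, $\sum a_j\le1$, and the $v_j$ are the nonzero points listed in \eqref{plus}. By the definition of $\theta_K$, for each $v_j$ there is a point $u_j\in\conv(K\cup\{0\})$ in the first quadrant with
\[
|u_j|=|v_j|/8,\qquad|\arg v_j|\le\arg u_j+1/J.
\]
Put $u=\sum a_ju_j\in\conv(K\cup\{0\})$ and $S=\sum a_j|u_j|$. Then $S\le\sqrt2\,|u|$ and $|z|\le8S\le12|u|$. Moreover,
\[
\tfrac18\Re z\ge\Re u-S/J,\qquad\tfrac18|\Im z|\le\Im u+S/J.
\]
Consequently $|\arg z|\le\arg(u+(i-1)S/J)\le\arg u+\arcsin(2/J)$. The point $u$ is a point of $K$ multiplied by a number in $(0,1]$, so $\arg u\le\theta_K(|z|/12)$. We have shown that
\[
\theta_{K^+}(r)\le\theta_K(r/12)+\pi/J.
\]
Integration over $[d/8,8D]$ gives $\mathcal I(K^+)\le\mathcal I(K)+\log24+(2/J)\log(64D/d)$, and the last term is bounded. Lemma~\ref{green} gives the bound for $M$.

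(b) We have $\theta_{K'}\ge\theta_K$. If $\Re\lambda<d/2$ or $|\lambda|>2D$, the range of integration grows enough to add at least $\frac12\log2$ to $\mathcal I$.

Otherwise $r_J\le d/4\le|\lambda|/2\le r_0$, and we choose $j$ with $r_j\le|\lambda|/2\le2r_j$. The convex hull in \eqref{plus} contains $0$, $8r_j$ and $8r_je^{\pm i\chi_j}$. It therefore contains the sector $|z|\le4r_j$, $|\arg z|\le\chi_j$. Hence $\chi_j<|\arg\lambda|<\pi/2$, and so $|\arg\lambda|>\theta_K(r_j)+1/J$. For $|\lambda|/2\le r\le|\lambda|$, either $r>D$ and $r$ is new in the range of integration, or $\theta_{K'}(r)\ge\theta_K(r)+1/J$. In both cases the integrand gains at least $1/(2\pi J)$. Finally, $\log2/(2\pi)>1/10$.
\end{proof}

\subsection{Relation to the Faber bound}
For real $A$ satisfying \eqref{acc} and $\sigma>0$, put $M_A(\sigma)=M(W(A)+\sigma)$ and $\omega=\min\Re W(A)$. The function $M_A$ is nonincreasing.

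\begin{lemma}\label{degree}
There is an absolute constant $C_0\ge1$ such that, for $k$ defined by \eqref{kdef} and $\mu=\log(k/\eps)+C_0$,
\begin{equation}\label{Mk}
M_A(\mu/t)\le C(1+k/\mu).
\end{equation}
If $t\omega\le\mu$, then also
\begin{equation}\label{Mscale}
M_A(a\mu/t)\le2+Ca^{-1/2}M_A(\mu/t),\qquad a\ge1.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $W=W(A)$ is not a point. Put $\sigma=\mu/t$, $\gamma=G_W(-\sigma)$, $d=\sigma+\omega$ and $f=f(\cdot\,;t)$. Let $X$ be the function in the proof of Lemma~\ref{green} for $\tilde K=W-\omega$. Then $X(\gamma)=d$, and \eqref{logder} gives
\begin{equation}\label{ratio}
X(\xi_2)/X(\xi_1)\le\sinh^2(\xi_2/2)/\sinh^2(\xi_1/2),\qquad0<\xi_1\le\xi_2.
\end{equation}

For \eqref{Mscale}, let $\gamma'=G_W(-a\sigma)$. Since $\omega\le\sigma$, we have $X(\gamma')/X(\gamma)\ge a/2$. By \eqref{ratio}, either $\gamma'>1$ or $\gamma'\ge\sqrt a\,\gamma/C$, as required.

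For \eqref{Mk}, fix $C_0\ge1$ so that all $\mu\ge C_0$ satisfy
\begin{equation}\label{C0}
20(e^{\mu/20}-1)>2+(\mu+1)e^{\mu/40},\qquad e^{\mu/40}>12.
\end{equation}
It suffices to show that $\gamma\le\delta$ and $k\gamma\le\delta\mu$ cannot both hold if $\delta\le1/40$ is a small absolute constant. Suppose they do. Lemma~\ref{green} gives $1/\gamma\le C(1+\|A\|/d)$, so $1/\|A\|\le C\gamma/d$ for small $\delta$. Also $\eps\gamma=k\gamma e^{C_0-\mu}\le\delta e^{C_0}\mu e^{-\mu}$. For small $\delta$, the optimal polynomial $q$ in \eqref{kdef} therefore satisfies
\begin{equation}\label{close}
|f-q|\le C\eps\gamma/d\le e^{-\mu/2}/d\qquad\text{on }W.
\end{equation}

\emph{Case $\omega\le\sigma/20$.} We use $|f(z)|\le f(\Re z)$. On $W$ this gives $|f|\le t=\mu/\sigma$, so $|q|\le(\mu+1)/\sigma$. By the maximum principle, $|q|\le e^{kG_W}\max_W|q|$ everywhere. The set $\{G_W\le\gamma\}$ lies in $\Re z\ge-\sigma$ by \eqref{left}. On this set we thus have
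\[
|q|\le(\mu+1)e^{\mu/40}/\sigma,\qquad|f|\le e^\mu/\sigma,\qquad|f-q|\le2e^\mu/\sigma.
\]
By \eqref{ratio}, $X(\gamma/3)\ge d/10$. So $z_0=-\sigma/20$ has $G_W(z_0)\le\gamma/3$. The three circles theorem in the conformal variable, with \eqref{close} on the inner circle, gives
\[
\sigma|f(z_0)-q(z_0)|\le(e^{-\mu/2})^{2/3}(2e^\mu)^{1/3}\le2.
\]
As $\sigma f(z_0)=20(e^{\mu/20}-1)$, this contradicts \eqref{C0}.

\emph{Case $\omega>\sigma/20$.} Since $f(z)=(1-e^{-tz})/z$, the function $h(z)=1/z-q(z)$ satisfies $|h|\le2e^{-\mu/20}/\omega$ on $W$. Let $\psi$ be the exterior map of $W$, and put $\xi_0=G_W(0)\le\gamma$ and $w_0=-e^{\xi_0}$. The function
\[
h(\psi(w))\,w^{-k}\,\frac{w-w_0}{1-w_0w}
\]
is analytic for $1<|w|\le\infty$, and its modulus on $|w|=1$ is $|h\circ\psi|$. By \eqref{logder} and $X(\xi_0)=\omega$, its modulus at $w_0$ is
\[
\frac{e^{-k\xi_0}}{2X'(\xi_0)\sinh\xi_0}\ge\frac{e^{-k\gamma}}{4\omega\cosh^2(\xi_0/2)}\ge\frac{e^{-\mu/40}}{6\omega}.
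\]
The maximum principle gives $e^{\mu/40}\le12$, again contradicting \eqref{C0}.
\end{proof}

\section{Convergence of the restarted methods}\label{s:conv}
\subsection{A fixed shift}
\begin{theorem}\label{core}
Let $B$ be real with $W(B)\subset\{\Re z>0\}$, and put $M=M(W(B))$. After $N$ products, the polynomial $p$ in Figure~\ref{alg} has degree at most $N$, satisfies $|p(z)|\ge1$ for $\Re z\le0$, and
\begin{equation}\label{corebound}
\|p(B)g\|\le\exp\left(C\log^2(2M)-\frac N{CM}\right)\|g\|.
\end{equation}
\end{theorem}

\begin{proof}
The set $W(B)$ is admissible, so $K\subset W(B)$ throughout. By Lemma~\ref{enlarge}(a), every cycle has
\[
1/\gamma\le CM(K)\le CM,\qquad m\le CM(K)\log(2M(K)).
\]

In an accepted cycle, \eqref{KP} and \eqref{left} give $|\Phi_m(z)|\ge e^{m\gamma}-1\ge e^{m\gamma}/2$ for $\Re z\le0$. So the bound $|p|\ge1$ is preserved. The norm of $b$ is multiplied by at most $32me^{-m\gamma}\le e^{-m\gamma/2}$. Hence at all times
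\begin{equation}\label{accepted}
\|p(B)g\|\le e^{-\deg p/(CM)}\|g\|.
\end{equation}

Consider the rejected cycles that start with $j\le\mathcal I(K)<j+1$, for an integer $j\ge0$. Since $\mathcal I(K)\ge\frac12\log(4D/d)$, they have $J\le C(j+1)$. By Lemma~\ref{enlarge}(b), there are at most $C(j+1)$ of them. By Lemma~\ref{green}, each uses at most $4m\le C(j+1)e^j$ products. Only $j\le\mathcal I(W(B))\le\log M+C$ can occur. So all rejected cycles together use at most
\[
C\sum_{0\le j\le\log M+C}(j+1)^2e^j\le CM\log^2(2M)
\]
products. The same bound covers the initial product and an unfinished cycle. Thus $\deg p\ge N-CM\log^2(2M)$, and \eqref{accepted} gives \eqref{corebound}.
\end{proof}

For $F(z)=1/z$ we have $g-B\tilde y=p(B)g/p(0)$. The procedure then solves $Bx=g$ to relative residual $\eps$ within $CM(\ell+\log^2(2M))$ products. For comparison, the bound of \cite{Beck} for the relative residual of unrestarted GMRES is of order $e^{-N/(M-1)}$.

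\subsection{The $\varphi$ matrix function}
\begin{theorem}\label{main}
Let $A\in\Rr^{n\times n}$ satisfy \eqref{acc}, and let $t>0$, $0<\eps\le1/e$ and $\ell=\log(1/\eps)$. The method \eqref{stage}--\eqref{stop} stores six vectors besides $g$. It terminates, and
\[
\max_{0\le s\le t}\|r_p(s)\|\le\eps\|g\|,\qquad\|y(t)-\tilde y\|\le t\eps\|g\|.
\]
Let $k$ be defined by \eqref{kdef} and $E=1+\log^2k/\log(k/\eps)$. The total number of products with $A$ is at most
\begin{itemize}
\item[\textup{(a)}] $C(k+\ell)E$ in all cases;
\item[\textup{(b)}] $C(k+\ell)\sqrt E$ if $t\min\Re W(A)\le\log(k/\eps)$;
\item[\textup{(c)}] $C\Lambda\,(1+t\|A\|/\Lambda)^{\pi/(2\pi-2\theta)}$, where $\Lambda=\ell+\log^2(2+t\|A\|)$, if $W(A)$ lies in the closed sector $|\arg z|\le\theta$ with $0\le\theta\le\pi/2$.
\end{itemize}
\end{theorem}

\begin{proof}
If \eqref{stop} holds, the accuracy statements follow from Theorem~\ref{core}, Lemma~\ref{res} and \eqref{err}. We claim that there is an absolute constant $C_1\ge2$ such that stage $N$ reaches \eqref{stop} whenever
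\begin{equation}\label{success}
N\ge C_1\Lambda_NM_A(\Lambda_N/t).
\end{equation}
Indeed, $M=M_A(\Lambda_N/t)$ then satisfies $2M\le N$, so $\log^2(2M)\le\Lambda_N$. By \eqref{corebound}, $\|b\|\le e^{-4\Lambda_N}\|g\|$ at the end of the stage if $C_1$ is large. This implies \eqref{stop}, because $2(N+1)\le e^{2\Lambda_N}$ and $e^{-\Lambda_N}\le\eps$.

The stages up to $N$ use fewer than $2N$ products. In each case let $N_0$ be the stated bound without the factor $C$. It suffices to verify \eqref{success} for $N=QN_0$ and all $Q$ above an absolute constant, since a power of two is then reached with bounded $Q$. We do so by showing that
\begin{equation}\label{goal}
\Lambda_NM_A(\Lambda_N/t)\le C(1+\log^2Q)N_0 .
\end{equation}

In cases (a) and (b) we have $k\le N_0\le k^3\ell$. Let $\mu$ be as in Lemma~\ref{degree}, and note that $\mu\le C(k+\ell)$. For $Q\ge e^{C_0}$, using $\log^2x\le x$ for $x\ge1$, we get
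\[
\mu\le\Lambda_N\le C(1+\log^2Q)(\ell+\log^2k),\qquad\ell+\log^2k\le\min\{\mu E,\ k+\ell\}.
\]
By \eqref{Mk} and the monotonicity of $M_A$, the left side of \eqref{goal} is at most $C(k+\ell)\Lambda_N/\mu$. This proves (a). In case (b), \eqref{Mscale} with $a=\Lambda_N/\mu$ bounds it by $2\Lambda_N+C(k+\ell)\sqrt{\Lambda_N/\mu}$, which proves (b).

In case (c), $W(A)+\sigma$ lies in the same sector. Lemma~\ref{green} gives $M_A(\sigma)\le C(1+\|A\|/\sigma)^{\varrho(\theta)}$. So the left side of \eqref{goal} is at most $C\Gamma(\Lambda_N)$, where
\[
\Gamma(x)=x^{1-\varrho(\theta)}(x+t\|A\|)^{\varrho(\theta)}.
\]
This function is increasing, and $\Gamma(ax)\le a\Gamma(x)$ for $a\ge1$. Since $N_0=\Gamma(\Lambda)\le\Lambda(2+t\|A\|)$, we have $\Lambda_N\le C(1+\log^2Q)\Lambda$, and \eqref{goal} follows.
\end{proof}

The method is not given $\theta$ or $\|A\|$. By (c) it nevertheless needs $O(\Lambda+\sqrt{t\|A\|\Lambda})$ products for symmetric matrices, and $O(\Lambda+(t\|A\|)^{2/3}\Lambda^{1/3})$ products for all matrices with numerical range in $|\arg z|\le\pi/4$, however nonnormal.

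\subsection{Other matrix functions}
The enlargement \eqref{plus} is designed for a single critical point and gives up a constant factor in the rate. If only the asymptotic rate matters, Proposition~\ref{learn} allows us to treat any analytic function and to give up nothing.

Let $A\in\Cc^{n\times n}$ be arbitrary. We may assume that $g\ne0$ is not an eigenvector, since otherwise one product determines $F(A)g$. Two Arnoldi steps then give a $2\times2$ compression of $A$ that is not scalar, and hence a nondegenerate segment $K_1\subset W(A)$. Start with $b=g$ and $\tilde y=0$. In cycle $j=1,2,\dots$, let $P_j$ be the Faber polynomial of degree $j$ of $K_j$, put $\delta_j=j^{-1/8}$, and compute $c=P_j(A)b$.

If $\|c\|\le16je^{j\delta_j}\|b\|$, accept the cycle: update $\tilde y$ as in \eqref{newton}, and put $b:=c$ and $K_{j+1}=K_j$. Otherwise note that $e^{-j\delta_j}P_j$ is the Faber polynomial of the convex set $\{G_{K_j}\le\delta_j\}$. Proposition~\ref{learn} gives $\lambda_j\in W(A)$ outside this set, and we put $K_{j+1}=\conv(K_j\cup\{\lambda_j\})$. Six work vectors again suffice. All interpolation nodes lie in $W(A)$, and they do not depend on $F$.

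\begin{theorem}\label{general}
Let $F$ be analytic in $\{G_{W(A)}<\xi_0\}$ for some $\xi_0>0$. The approximation $\tilde y_N$ available in this variant after $N$ products satisfies
\[
\limsup_{N\to\infty}\|F(A)g-\tilde y_N\|^{1/N}\le e^{-\xi_0}.
\]
\end{theorem}

\begin{proof}
Fix $0<\xi<\xi_0$. Implied constants in this proof may depend on $A$, $g$, $F$ and $\xi$. By \eqref{herg}, the distance from $\lambda_j$ to $K_j$ is at least
\[
(2\cosh\delta_j-2)\capa K_j\ge j^{-1/4}\capa K_1.
\]
The points found in the first $l$ cycles are thus at mutual distance at least $l^{-1/4}\capa K_1$. They lie in the bounded set $W(A)$, so there are $O(l^{1/2})$ of them.

Suppose that exactly $l$ cycles are complete after $N$ products, and let $p$ be the product of the accepted polynomials $P_j$. By the preceding count, both $N$ and $\deg p$ equal $l^2/2+O(l^{3/2})$. The acceptance test gives $\|p(A)g\|\le\exp(O(l^{15/8}))$. Since $G_{K_j}\ge G_{W(A)}$, inequality \eqref{KP} gives
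\[
|p(z)|\ge e^{\xi\deg p}\prod_{j\ge1}(1-e^{-j\xi})\qquad\text{if }G_{W(A)}(z)=\xi,
\]
and the infinite product is positive. Hermite's formula
\[
F(A)g-\tilde y_N=\frac1{2\pi i}\oint_{G_{W(A)}=\xi}\frac{F(z)}{p(z)}\,(zI-A)^{-1}p(A)g\,dz
\]
now bounds the error by $\exp(-\xi N+O(N^{15/16}))$. Let $N\to\infty$ and then $\xi\to\xi_0$.
\end{proof}

For the largest possible $\xi_0$, the number $e^{-\xi_0}$ is the convergence factor of best polynomial approximation to $F$ on $W(A)$~\cite{Walsh}. It is also the factor in the Faber bounds for the unrestarted Arnoldi method \cite{Kn,BR}.

\section{Conclusions}\label{s:concl}
The Faber convergence rate requires neither a stored Krylov basis nor prior knowledge of the numerical range. For real matrices satisfying \eqref{acc}, six work vectors suffice to match the unrestarted bound of \cite{BKT} up to an absolute constant and the logarithmic terms in \eqref{mainbound}, with the same residual certificate. For general analytic functions they suffice to attain the exact asymptotic rate.

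These are statements about the number of matrix-vector products in exact arithmetic. We have not optimized the constants, analyzed rounding errors or tested the method numerically. The factor $E$ in Theorem~\ref{main} arises because the threshold in Proposition~\ref{learn} grows with $m$, whereas the constant in Beckermann's inequality is $2$. Whether this factor can be removed remains open.

\begin{thebibliography}{99}\small
\bibitem{Beck} B.~Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber, \emph{C. R. Math. Acad. Sci. Paris}, 340 (2005), 855--860.
\bibitem{BR} B.~Beckermann and L.~Reichel, Error estimates and evaluation of matrix functions via the Faber transform, \emph{SIAM J. Numer. Anal.}, 47 (2009), 3849--3883.
\bibitem{BGH} M.~A. Botchev, V.~Grimm and M.~Hochbruck, Residual, restarting, and Richardson iteration for the matrix exponential, \emph{SIAM J. Sci. Comput.}, 35 (2013), A1376--A1397.
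\bibitem{ART} M.~A. Botchev and L.~A. Knizhnerman, ART: adaptive residual-time restarting for Krylov subspace matrix exponential evaluations, arXiv:1812.10165, 2018.
\bibitem{BKT} M.~A. Botchev, L.~A. Knizhnerman and E.~E. Tyrtyshnikov, A residual concept for Krylov subspace evaluation of the $\varphi$ matrix function, arXiv:2010.08494, 2020.
\bibitem{EE} M.~Eiermann and O.~G. Ernst, A restarted Krylov subspace method for the evaluation of matrix functions, \emph{SIAM J. Numer. Anal.}, 44 (2006), 2481--2504.
\bibitem{FM} V.~Faber and T.~Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, \emph{SIAM J. Numer. Anal.}, 21 (1984), 352--362.
\bibitem{FGS} A.~Frommer, S.~G\"uttel and M.~Schweitzer, Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices, \emph{SIAM J. Matrix Anal. Appl.}, 35 (2014), 1602--1624.
\bibitem{GM} J.~B. Garnett and D.~E. Marshall, \emph{Harmonic Measure}, Cambridge University Press, 2005.
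\bibitem{GLN} S.~G\"uttel, J.~Liu and L.~Nyman, Sketch-and-restart: randomized sketching in quadrature-based restarting for matrix functions, arXiv:2607.10354, 2026.
\bibitem{GS21} S.~G\"uttel and M.~Schweitzer, A comparison of limited-memory Krylov methods for Stieltjes functions of Hermitian matrices, \emph{SIAM J. Matrix Anal. Appl.}, 42 (2021), 83--107.
\bibitem{GS23} S.~G\"uttel and M.~Schweitzer, Randomized sketching for Krylov approximations of large-scale matrix functions, \emph{SIAM J. Matrix Anal. Appl.}, 44 (2023), 1073--1095.
\bibitem{HL} M.~Hochbruck and C.~Lubich, On Krylov subspace approximations to the matrix exponential operator, \emph{SIAM J. Numer. Anal.}, 34 (1997), 1911--1925.
\bibitem{HO} M.~Hochbruck and A.~Ostermann, Exponential integrators, \emph{Acta Numer.}, 19 (2010), 209--286.
\bibitem{Kato} T.~Kato, Some mapping theorems for the numerical range, \emph{Proc. Japan Acad.}, 41 (1965), 652--655.
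\bibitem{Kn} L.~A. Knizhnerman, Calculation of functions of unsymmetric matrices using Arnoldi's method, \emph{USSR Comput. Math. Math. Phys.}, 31 (1991), 1--9.
\bibitem{KP} T.~K\H{o}v\'ari and Ch.~Pommerenke, On Faber polynomials and Faber expansions, \emph{Math. Z.}, 99 (1967), 193--206.
\bibitem{KS} E.~Krieger and M.~Schweitzer, A general framework for Krylov ODE residuals with applications to randomized Krylov methods, arXiv:2510.17538, 2025.
\bibitem{Man} T.~A. Manteuffel, Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration, \emph{Numer. Math.}, 31 (1978), 183--208.
\bibitem{MS} T.~A. Manteuffel and G.~Starke, On hybrid iterative methods for nonsymmetric systems of linear equations, \emph{Numer. Math.}, 73 (1996), 489--506.
\bibitem{MN} I.~Moret and P.~Novati, An interpolatory approximation of the matrix exponential based on Faber polynomials, \emph{J. Comput. Appl. Math.}, 131 (2001), 361--380.
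\bibitem{NW} J.~Niesen and W.~M. Wright, Algorithm 919: a Krylov subspace algorithm for evaluating the $\varphi$-functions appearing in exponential integrators, \emph{ACM Trans. Math. Software}, 38 (2012), Article 22.
\bibitem{Pearcy} C.~Pearcy, An elementary proof of the power inequality for the numerical radius, \emph{Michigan Math. J.}, 13 (1966), 289--291.
\bibitem{Pom} Ch.~Pommerenke, \emph{Univalent Functions}, Vandenhoeck \& Ruprecht, 1975.
\bibitem{Sidje} R.~B. Sidje, Expokit: a software package for computing matrix exponentials, \emph{ACM Trans. Math. Software}, 24 (1998), 130--156.
\bibitem{SV} G.~Starke and R.~S. Varga, A hybrid Arnoldi--Faber iterative method for nonsymmetric systems of linear equations, \emph{Numer. Math.}, 64 (1993), 213--240.
\bibitem{Walsh} J.~L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed., American Mathematical Society, 1969.
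\bibitem{ZX} T.~Zhang and F.~Xue, Conjugation-preserving polynomial and rational interpolation for limited-memory matrix-function actions, arXiv:2611.34028, 2026.
\end{thebibliography}
\end{document}
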